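# Remainder formulas and a sharp error bound for tangential rational Krylov subspace methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** For single-input-single-output systems, Lin expressed the error of rational Krylov model order reduction (MOR) through the shifts and the Ritz values, and left the tangential case open. We give the remainder formula for descriptor systems with any numbers of inputs and outputs and with different left and right tangential directions. The shifts may be repeated or infinite. They must avoid the spectrum, and the reduced pencil must be regular.

The formula contains two rational matrix factors, which range over explicit families. One choice extends Lin's theorem, and another eliminates the Ritz values. Suppose that $E=I$ and that the field of values of $A$ lies in a compact convex set free of shifts. Outside this set, the second choice bounds the error by $4\kappa\,\omega\,\eta_b\eta_c\|B\|_F\|C\|_F$. Here $\eta_b,\eta_c$ are norms of Blaschke–Potapov products built from the shifts and directions, $\omega$ is a conformal weight, and $\kappa$ measures the stability of the projection.

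For the Galerkin projection onto the sum of the two subspaces, $\kappa\le1$. For every choice of shifts and directions, its worst-case error over $\|B\|_F,\|C\|_F\le1$ lies between $\omega\eta_b\eta_c$ and $4\omega\eta_b\eta_c$. The constant 4 is attained. For finite shifts, we also obtain remainder formulas for Loewner interpolants and for holomorphic structured models.

## 1. Introduction

We study the MOR error for the multi-input-multi-output (MIMO) system
$$E\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),$$
where $E,A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times m}$, $C\in\mathbb C^{p\times n}$, and the pencil $K(s)=sE-A$ is regular. Two bases $V,W\in\mathbb C^{n\times l}$ give the reduced pencil $\tilde K(s)=W^HK(s)V$. The full and reduced transfer functions and the error are
$$H(s)=CK(s)^{-1}B,\qquad \tilde H(s)=CV\tilde K(s)^{-1}W^HB,\qquad e(s)=H(s)-\tilde H(s).$$
The zeros of $\Lambda(s):=\det\tilde K(s)$ are the Ritz values.

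Let $m=p=1$ and $E=I$. Let $V,W$ span rational Krylov subspaces whose finite shifts are the zeros of $\varphi$ and $\psi$. Assuming that a Lanczos biorthogonalization does not break down, Lin [12, Theorem 2.1] proved
$$e(s)=\frac{C\,g_c(A)(sI-A)^{-1}g_b(A)\,B}{g_c(s)\,g_b(s)},\qquad g_b=\frac{\Lambda}{\varphi},\quad g_c=\frac{\Lambda}{\psi}.\tag{1.1}$$
MIMO systems are usually reduced by tangential interpolation [7, 10], and the conclusion of [12] asks for a concise formula when different left and right directions are used. A second question comes with it. Since (1.1) involves the Ritz values, it does not give the size of the error before the reduced model is built. How large can the remainder be for prescribed shifts and directions?

The closest earlier results are the following.

- Grimme [11] wrote the error as the resolvent placed between two residuals.
- For finite shifts and nonsingular $E$ and $W^HEV$, Wolf, Panzer and Lohmann [17, 18] factored the tangential residual into a constant matrix and a transfer function of reduced order; see also [9]. Panzer [15] derived a posteriori bounds from this factorization.
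- Massei and Robol [13] extended the residual formula behind (1.1) to complete block subspaces. They assume no breakdown, no deflation and a nonsingular $W^HV$.
- For one starting vector contained in the subspace, a priori bounds by scalar Blaschke products follow from the Faber transform method of Beckermann and Reichel [5].
- For Sylvester equations, Xue and Zhang [19] recently gave a tangential error identity with separate direction terms. Their rational approximation bound requires complete blocks.

Our remainder formula, Theorem 2.1, covers tangential data of any multiplicity, infinite shifts, deflation, and singular $E$ or $W^HEV$. It also shows that the Ritz factors $g_b,g_c$ are only one member of a family of admissible factors. A different member answers the second question. Theorem 4.1 bounds the error in terms of the shifts and directions, with the best possible constant. For the Galerkin method it determines the worst-case error within a factor of 4, at every frequency outside a convex enclosure of the field of values. We know of no earlier estimate of this kind for general tangential data.

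Section 2 contains the remainder formula, its proof, two further forms, and the extension to structured models. Section 3 treats the one-sided projection. Section 4 proves the sharp bound and applies it to the $H_\infty$ norm. Section 5 concludes.

**Notation.** The norm $\|\cdot\|$ is the 2-norm, $\|\cdot\|_F$ is the Frobenius norm, and $\operatorname{Re}J=(J+J^H)/2$. The field of values of $A$ is $\mathscr W(A)$. The unit disk and circle are $\mathbb D$ and $\mathbb T$, and $\mathbb P_j$ denotes the polynomials of degree at most $j$.

Let $b_i$ be the columns of $B$ and $c_i$ the rows of $C$. For a matrix function $G=(G_{ij})$, the $j$th column of $G(A)\circ B$ is $\sum_iG_{ij}(A)b_i$, and the $i$th row of $C\circ G(A)$ is $\sum_jc_jG_{ij}(A)$.

## 2. The remainder of the two-sided tangential projection

The *right data* are $S,N_b\in\mathbb C^{l_b\times l_b}$ and $R\in\mathbb C^{m\times l_b}$. The *left data* are $T,N_c\in\mathbb C^{l_c\times l_c}$ and $L\in\mathbb C^{l_c\times p}$. Either set may be empty. Put
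$$\varphi(\lambda)=\det(\lambda N_b-S),\quad F_b(\lambda)=R(S-\lambda N_b)^{-1},\qquad \psi(\lambda)=\det(\lambda N_c-T),\quad F_c(\lambda)=(T-\lambda N_c)^{-1}L.$$
The *shifts* are the eigenvalues of these two pencils in $\mathbb C\cup\{\infty\}$. Throughout, we make two assumptions.

- The two pencils are regular, and the columns of $F_b$, as well as the rows of $F_c$, are linearly independent functions. Thus no interpolation condition is listed twice.
- No shift is an eigenvalue of $K$. In particular, an infinite shift requires $E$ to be nonsingular.

Generalized Sylvester equations whose pencils are regular with disjoint spectra are uniquely solvable [6]. Hence the equations
$$E\widehat VS-A\widehat VN_b=BR,\qquad T\widehat W^HE-N_c\widehat W^HA=LC\tag{2.1}$$
define $\widehat V$ and $\widehat W$. Their spans are the tangential rational Krylov subspaces [10].

For $N_b=I$, $S=\operatorname{diag}(s_j)$ and $R=[r_1,\dots,r_{l_b}]$, the columns of $\widehat V$ are $K(s_j)^{-1}Br_j$. Jordan blocks give higher moments, and a nilpotent block of $N_b$ gives a polynomial Krylov part.

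Define the spaces of column and row functions
$$\mathcal N_b=\{u+F_b(\lambda)(x+\lambda x')\},\qquad \mathcal N_c=\{u+(x+\lambda x')F_c(\lambda)\},$$
where $u,x,x'$ are constant vectors of matching sizes. Let $s\in\mathbb C$ not be a shift. By Lemma 2.2 below, each $g\in\mathcal N_b$ has a unique representation
$$g(\lambda)=g(s)+(\lambda-s)F_b(\lambda)x_g(s),\tag{2.2}$$
and the vector
$$B_g:=Bg(s)-K(s)\widehat Vx_g(s)\tag{2.3}$$
does not depend on $s$. Dually, $g\in\mathcal N_c$ gives the row $C_g:=g(s)C-x_g(s)\widehat W^HK(s)$. For matrix functions, we apply these definitions to each column or row. If $E=I$, then $B_G=G(A)\circ B$ and $C_G=C\circ G(A)$.

A *right factor* is an $m\times m$ function $G_b$ with columns in $\mathcal N_b$ and $\det G_b\not\equiv0$. It is a *Ritz factor* if $W^HB_{G_b}=0$. A *left factor* is a $p\times p$ function $G_c$ with rows in $\mathcal N_c$ and $\det G_c\not\equiv0$. It is a Ritz factor if $C_{G_c}V=0$.

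**Theorem 2.1.** *Let $\operatorname{span}\widehat V\subseteq\operatorname{span}V$, $\operatorname{span}\widehat W\subseteq\operatorname{span}W$ and $\Lambda\not\equiv0$.*

*(i) For every right factor $G_b$ and every left factor $G_c$,*
$$e(s)=G_c(s)^{-1}\,C_{G_c}\big[K(s)^{-1}-V\tilde K(s)^{-1}W^H\big]B_{G_b}\,G_b(s)^{-1}.\tag{2.4}$$

*(ii) If $\operatorname{span}V=\operatorname{span}\widehat V$, then a right Ritz factor $G_b$ exists. With this $G_b$ and every left factor $G_c$,*
$$e(s)=G_c(s)^{-1}\,C_{G_c}\,K(s)^{-1}\,B_{G_b}\,G_b(s)^{-1}.\tag{2.5}$$

*(iii) If in addition $l=l_b$, then the right Ritz factor is unique up to right multiplication by a constant nonsingular matrix. It can be scaled so that $\det G_b=\Lambda/\varphi$.*

*Statements (ii) and (iii) also hold with left and right interchanged, and then $\det G_c=\Lambda/\psi$.*

The proof takes three *steps*. We first make some comments.

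1. Let $m=p=1$, $E=I$, and take the subspaces of [12]. Then $\mathcal N_b=\mathbb P_l/\varphi$ and $\mathcal N_c=\mathbb P_l/\psi$, the Ritz factors are $g_b$ and $g_c$, and (2.5) is (1.1). So (1.1) remains true when the Lanczos procedure breaks down, and even when $W^HV$ is singular, provided $\Lambda\not\equiv0$. Moreover, one of its two copies of $\Lambda$ may be replaced by any nonzero polynomial in $\mathbb P_l$.

2. Suppose the shifts are finite, $E$ and $W^HEV$ are nonsingular, and both factors are Ritz factors. Then (2.5) is what one gets by inserting the factorization of [17, 18] and its dual into Grimme's identity. We do not claim that special case as new. For block data, the Ritz factor corresponds to the block characteristic polynomial of [13].

3. For $m,p\ge2$, the shifts, directions and Ritz values do not control the error. Take
$$E=B=I_2,\quad A=0,\quad C=\begin{pmatrix}\varepsilon&1\\1&0\end{pmatrix},\quad 0<\varepsilon\le1,$$
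with the shift $1$ and the first coordinate direction on both sides. Then $V=(1,0)^T$ and $W^H=(\varepsilon,1)$. The Ritz value is $0$ for every $\varepsilon$, but
$$e(s)=-\frac1{\varepsilon s}\operatorname{diag}(0,1).$$
So the factors in (2.5) must carry more information than their determinants.

### 2.1. Step 1: The vectors $B_g$

**Lemma 2.2.** *The representation (2.2) exists and is unique, and (2.3) is independent of $s$. If $E=I$, then $B_g=g(A)\circ B$.*

*Proof.* Write $F=F_b$ and $N=N_b$, and let $s,\sigma\in\mathbb C$ not be shifts. From $F(\lambda)(S-\lambda N)=R$ we get
$$F(\lambda)(S-\sigma N)=R+(\lambda-\sigma)F(\lambda)N.$$
Hence every $g\in\mathcal N_b$ has the form $u+(\lambda-\sigma)F(\lambda)x$. Here $u=g(\sigma)$, and $x$ is unique because the columns of $F$ are independent. This proves the first claim.

Expanding the left-hand sides and using $F(\lambda)(S-\lambda N)=R$ and (2.1), we obtain
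$$(\lambda-\sigma)F(\lambda)(S-sN)-(\lambda-s)F(\lambda)(S-\sigma N)=(s-\sigma)R,\tag{2.6}$$
$$K(s)\widehat V(S-\sigma N)-K(\sigma)\widehat V(S-sN)=(s-\sigma)BR.\tag{2.7}$$
Put $y=(S-sN)^{-1}x$. By (2.6), $g(s)=u+(s-\sigma)Ry$ and $x_g(s)=(S-\sigma N)y$. Then (2.7) gives
$$Bg(s)-K(s)\widehat Vx_g(s)=Bu-K(\sigma)\widehat Vx,$$
which does not depend on $s$.

If $E=I$, then $F(A)\circ B$ solves the first equation in (2.1), so it equals $\widehat V$. Evaluating (2.2) at $A$ gives $g(A)\circ B=B_g$. ∎

The statements for the left data follow by transposition.

### 2.2. Step 2: Arbitrary factors

Put $\Delta(s)=K(s)^{-1}-V\tilde K(s)^{-1}W^H$. Then
$$e=C\Delta B,\qquad \Delta KV=0,\qquad W^HK\Delta=0.\tag{2.8}$$
Since $\operatorname{span}\widehat V\subseteq\operatorname{span}V$, definition (2.3) gives $\Delta(s)B_{G_b}=\Delta(s)BG_b(s)$. Likewise $C_{G_c}\Delta(s)=G_c(s)C\Delta(s)$. Therefore
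$$C_{G_c}\Delta(s)B_{G_b}=G_c(s)e(s)G_b(s),$$
which is Theorem 2.1(i).

### 2.3. Step 3: Ritz factors

Choose $\sigma\in\mathbb C$ that is not a shift and has $\Lambda(\sigma)\ne0$. If $\operatorname{span}V=\operatorname{span}\widehat V$, there is a matrix $\Xi$ with $\widehat V\Xi=V\tilde K(\sigma)^{-1}W^HB$. Set
$$G_b(\lambda)=I+(\lambda-\sigma)F_b(\lambda)\Xi.\tag{2.9}$$
Since $G_b(\sigma)=I$, this is a right factor. By (2.3) at $\sigma$,
$$B_{G_b}=B-K(\sigma)V\tilde K(\sigma)^{-1}W^HB,$$
so $W^HB_{G_b}=0$. The second term in the bracket of (2.4) drops out, which proves (ii).

Now let $l=l_b$. A change of basis multiplies $\Lambda$ by a nonzero constant, so we may take $V=\widehat V$. For $g=u+(\lambda-\sigma)F_b(\lambda)x$, we have $W^HB_g=W^HBu-\tilde K(\sigma)x$. This vanishes exactly when $g=G_bu$, which proves uniqueness.

Finally, $\det(I+XY)=\det(I+YX)$ and (2.7), multiplied by $W^H$, give
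$$\det G_b(\lambda)=\frac{\det\big(\tilde K(\sigma)(S-\lambda N_b)+(\lambda-\sigma)W^HBR\big)}{\det\tilde K(\sigma)\,\det(S-\lambda N_b)}=\frac{\Lambda(\lambda)\,\varphi(\sigma)}{\Lambda(\sigma)\,\varphi(\lambda)}.$$
This proves (iii). The left statements follow by transposition. ∎

### 2.4. Two further forms of the remainder

#### 2.4.1. A product over the shifts and Ritz values

For simple data, the Ritz factor is a matrix version of $\prod_j(\lambda-\lambda_j)/(\lambda-s_j)$. The computation uses the classical zero-pole formula [2] and cascade factorization [3].

**Proposition 2.3.** *Let $N_b=I$, $S=\operatorname{diag}(s_1,\dots,s_l)$ and $V=\widehat V$. Suppose there are $l$ distinct finite Ritz values $\lambda_i$, none equal to any $s_j$. Let $y_i^H\tilde K(\lambda_i)=0$ with $y_i\neq0$, and let $D$ have the rows $d_i=y_i^HW^HB$. Then the Cauchy matrix $\mathcal C=\big(d_ir_j/(s_j-\lambda_i)\big)_{i,j}$ is nonsingular, and*
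$$G_b(\lambda)=I+R(\lambda I-S)^{-1}\mathcal C^{-1}D$$
*is a Ritz factor. After a reordering of the Ritz values, there are rank-one idempotent matrices $P_j$ such that, with the factors ordered from left to right,*
$$G_b(\lambda)=\prod_{j=1}^{l}\Big(I-P_j+\frac{\lambda-\lambda_j}{\lambda-s_j}P_j\Big).$$

*Proof.* Both $\tilde E=W^HEV$ and $Y=[y_1,\dots,y_l]$ are nonsingular. Multiplying (2.1) by $Y^HW^H$ gives
$$(Y^H\tilde E)S-\operatorname{diag}(\lambda_i)(Y^H\tilde E)=DR.\tag{2.10}$$
Thus $\mathcal C=Y^H\tilde E$ and $\mathcal C^{-1}D=\tilde E^{-1}W^HB$. For $N_b=I$, equations (2.1) and (2.3) give $B_{F_b}=EV$. Hence $B_{G_b}=B-EV\tilde E^{-1}W^HB$, which $W^H$ annihilates. Also $G_b(\infty)=I$, so $G_b$ is a Ritz factor.

Order the Ritz values so that $\mathcal C$ has an LU factorization $\mathcal L\,\mathcal U$. Let $r_j'$ be the columns of $R'=R\,\mathcal U^{-1}$, and $d_j'$ the rows of $D'=\mathcal L^{-1}D$. The matrix $S'=\mathcal US\mathcal U^{-1}$ is upper triangular, and $\mathcal L^{-1}\operatorname{diag}(\lambda_i)\mathcal L$ is lower triangular. By (2.10), their difference is $D'R'$. Therefore $d_j'r_j'=s_j-\lambda_j$, and $S'_{ij}=d_i'r_j'$ for $i<j$.

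Expanding $(\lambda I-S')^{-1}$ about its diagonal now gives
$$G_b(\lambda)=I+R'(\lambda I-S')^{-1}D'=\prod_{j=1}^l\Big(I+\frac{r_j'd_j'}{\lambda-s_j}\Big).$$
Take $P_j=r_j'd_j'/(s_j-\lambda_j)$. ∎

#### 2.4.2. A Hermite integral

In this subsection and the next, $N_b$ and $N_c$ are identity matrices. The shifts lie in a bounded open set $\Omega$ with piecewise smooth, positively oriented boundary $\Gamma$.

Let $H$ be any $p\times m$ function holomorphic near $\overline\Omega$, not necessarily rational, and let $l_b=l_c$. Define
$$\mathbb K(s)=\frac1{2\pi \mathrm i}\oint_\Gamma(z-s)F_cHF_b\,dz,\qquad \mathbb V=\frac{-1}{2\pi \mathrm i}\oint_\Gamma F_cH\,dz,\qquad \mathbb W=\frac{-1}{2\pi \mathrm i}\oint_\Gamma HF_b\,dz.$$
Then $\mathbb K$ is the Loewner pencil. If it is regular, $\tilde H=\mathbb W\,\mathbb K^{-1}\mathbb V$ is the Loewner interpolant [14].

**Corollary 2.4.** *Let $\sigma$ be a point that is not a shift and has $\det\mathbb K(\sigma)\ne0$. Put $G_b(\lambda)=I+(\lambda-\sigma)F_b(\lambda)\mathbb K(\sigma)^{-1}\mathbb V$. For every left factor $G_c$, the following holds as an identity of meromorphic functions in $\Omega$:*
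$$H(s)-\tilde H(s)=G_c(s)^{-1}\Big[\frac1{2\pi \mathrm i}\oint_\Gamma\frac{G_c(z)H(z)G_b(z)}{z-s}\,dz\Big]G_b(s)^{-1}.$$

*Proof.* On $L^2(\Gamma;\mathbb C^m)$, let $E=I$ and let $A$ be multiplication by $z$. Let $Bu$ be the constant function $u$, and let $Cf=-\frac1{2\pi \mathrm i}\oint_\Gamma Hf\,dz$. Cauchy's formula gives $C(sI-A)^{-1}B=H(s)$ in $\Omega$.

The equations (2.1) are solved by $\widehat V=F_b$ and $\widehat W^Hf=-\frac1{2\pi \mathrm i}\oint_\Gamma F_cHf\,dz$. With $V=\widehat V$ and $W=\widehat W$, we get $\tilde K=\mathbb K$, $W^HB=\mathbb V$ and $CV=\mathbb W$. Furthermore, $B_{G_b}=G_b$ and $C_{G_c}f=-\frac1{2\pi \mathrm i}\oint_\Gamma G_cHf\,dz$.

The derivation of (2.5) uses only (2.1) and the invertibility of $K(s)$, so it applies to these bounded operators. This gives the claim. ∎

### 2.5. The remainder for structured models

Let $K(s)$, $B(s)$, $C(s)$ be holomorphic near $\overline\Omega$, with $K$ invertible on $\overline\Omega$. This includes second-order and delay models. Put $X=K^{-1}B$ and $Y=CK^{-1}$. The interpolatory subspaces of [4] are spanned by $\widehat V$ and $\widehat W$, where
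$$\widehat V=\frac{-1}{2\pi \mathrm i}\oint_\Gamma XF_b\,dz,\qquad \widehat W^H=\frac{-1}{2\pi \mathrm i}\oint_\Gamma F_cY\,dz.$$
The functions $H$, $\tilde K$ and $\tilde H$ are defined as in Section 1.

**Theorem 2.5.** *Let $\operatorname{span}\widehat V\subseteq\operatorname{span}V$ and $\operatorname{span}\widehat W\subseteq\operatorname{span}W$. Let $s\in\Omega$ not be a shift, and let $\tilde K(s)$ be nonsingular. For all factors $G_b,G_c$,*
$$G_c(s)e(s)G_b(s)=\Big[\frac1{2\pi \mathrm i}\oint_\Gamma\frac{G_cY}{z-s}dz\Big]\big(K-KV\tilde K^{-1}W^HK\big)(s)\Big[\frac1{2\pi \mathrm i}\oint_\Gamma\frac{XG_b}{z-s}dz\Big].$$

*Proof.* By (2.2) and Cauchy's formula, the right bracket equals $X(s)G_b(s)-\widehat Vx_{G_b}(s)$. The left bracket equals $G_c(s)Y(s)-x_{G_c}(s)\widehat W^H$. The middle matrix is $K\Delta K$. It annihilates $V$ on the right and $W^H$ on the left, and $YK\Delta KX=e$. ∎

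## 3. The remainder of the one-sided tangential projection

Let $W=V$ and $\Lambda\not\equiv0$. If $V$ spans $\operatorname{span}\widehat V$, then Theorem 2.1(ii) with empty left data gives
$$e(s)=CK(s)^{-1}B_{G_b}G_b(s)^{-1},$$
where $G_b$ is a Ritz factor. If $\operatorname{span}V$ contains the columns of both $\widehat V$ and $\widehat W$, then (2.4) holds with both factors, just as for the two-sided method. The advantage of $W=V$ is that the bracket in (2.4) can be bounded in advance.

**Lemma 3.1.** *Let $Q=\operatorname{Re}J$ be positive definite, let $W^HJV$ be nonsingular, and put*
$$\kappa=\big\|Q^{1/2}\big[J^{-1}-V(W^HJV)^{-1}W^H\big]Q^{1/2}\big\|.$$
*If the bases are normalized by $V^HQV=W^HQW=I$, then $\kappa\le1+\|(W^HJV)^{-1}\|$. If $W=V$ has full column rank, then $V^HJV$ is automatically nonsingular and $\kappa\le1$.*

*Proof.* The normalization does not change $\kappa$. Write $Q^{-1/2}JQ^{-1/2}=I+\mathrm iJ_0$ with $J_0$ Hermitian. The matrices $V_0=Q^{1/2}V$ and $W_0=Q^{1/2}W$ have orthonormal columns, and
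$$\kappa=\|(I+\mathrm iJ_0)^{-1}-V_0(W^HJV)^{-1}W_0^H\|.$$
The first claim follows.

If $W=V$, then $V^HJV=I+\mathrm iV_0^HJ_0V_0$ is nonsingular. The matrix $2(I+\mathrm iJ_0)^{-1}-I$ is a Cayley transform, hence unitary. The matrix $2V_0(V^HJV)^{-1}V_0^H-I$ is a Cayley transform on $\operatorname{span}V_0$ and equals $-I$ on the orthogonal complement, so it is also unitary. Since $\kappa$ is half the norm of their difference, $\kappa\le1$. ∎

## 4. A sharp bound for interpolatory $H_\infty$ norm MOR

In this section $E=I$. Let $\Sigma$ be a compact convex set with more than one point. Assume that $\Sigma$ contains $\mathscr W(A)$ and contains no shift. Let $\chi$ map $\mathbb D$ conformally onto $(\mathbb C\cup\{\infty\})\setminus\Sigma$ with $\chi(0)=\infty$, and put $\rho(\zeta)=-\zeta\chi'(\zeta)$. For $s=\chi(a)\in\mathbb C\setminus\Sigma$, define
$$\omega(s)=\frac1{(1-|a|^2)\,|\rho(a)|},\qquad J=\frac{sI-A}{\rho(a)},\qquad Q=\operatorname{Re}J.$$
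Lemma 4.2 shows that $Q$ is positive definite. Let $\kappa(s)$ be the corresponding number from Lemma 3.1.

Next we move the right data to the disk. Fix $\lambda_0\in\Sigma$. The function $f=1/(\chi-\lambda_0)$ is univalent in $\mathbb D$, with $f(0)=0$. Multiplying $S$ and $N_b$ on the left by $(S-\lambda_0N_b)^{-1}$ changes $F_b$ and $\widehat V$ only by a constant right factor. So we may assume $S=I+\lambda_0N_b$.

The eigenvalues $1/(s_j-\lambda_0)$ of $N_b$ then lie in $f(\mathbb D)$. Applying the inverse map of $f$ to $N_b$ gives a matrix $Z$ with eigenvalues $a_j=\chi^{-1}(s_j)\in\mathbb D$ and $f(Z)=N_b$. In these terms,
$$F_b(\lambda)=R\big(I-(\lambda-\lambda_0)f(Z)\big)^{-1},\qquad \widehat V-(A-\lambda_0I)\widehat Vf(Z)=BR.\tag{4.1}$$

The space $\mathcal K_b=\{R(I-\tau Z)^{-1}x:x\in\mathbb C^{l_b}\}$ is a finite-dimensional subspace of the Hardy space $H^2(\mathbb D;\mathbb C^m)$, invariant under the backward shift. By the Beurling–Lax–Potapov theorem [16],
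$$\mathcal K_b=H^2\ominus\Theta_bH^2$$
for an $m\times m$ Blaschke–Potapov product $\Theta_b$. This is a rational function, holomorphic on $\overline{\mathbb D}$ and unitary on $\mathbb T$. The reproducing kernel of $\mathcal K_b$ is
$$\frac{I-\Theta_b(\tau)\Theta_b(\tau')^H}{1-\tau\overline{\tau'}}.\tag{4.2}$$
Define $\eta_b(s)=\|\Theta_b(\bar a)\|\le1$.

The transposed left data are right data for $(A^T,C^T)$, and $\mathscr W(A^T)=\mathscr W(A)$. They define $\Theta_c$ and $\eta_c(s)$ in the same way.

These numbers depend only on $\Sigma$, $s$, the shifts and the directions. Computing the kernel (4.2) from the basis $R(I-\tau Z)^{-1}$ gives
$$\eta_b(s)^2=\big\|I-(1-|a|^2)R(I-\bar aZ)^{-1}\mathcal P^{-1}(I-\bar aZ)^{-H}R^H\big\|,\qquad \mathcal P-Z^H\mathcal PZ=R^HR.$$
For diagonal data, $\mathcal P$ is the Pick matrix $\big(r_i^Hr_j/(1-\bar a_ia_j)\big)$. For $m=1$, we get $\eta_b(s)=\prod_j|a-a_j|/|1-\bar a_ja|$.

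**Theorem 4.1.** *Under the assumptions of this section, let $s\in\mathbb C\setminus\Sigma$.*

*(i) If $\operatorname{span}\widehat V\subseteq\operatorname{span}V$, $\operatorname{span}\widehat W\subseteq\operatorname{span}W$ and $\Lambda(s)\neq0$, then*
$$\|e(s)\|\le4\,\kappa(s)\,\omega(s)\,\eta_b(s)\,\eta_c(s)\,\|B\|_F\|C\|_F.\tag{4.3}$$

*(ii) Fix $\Sigma$ and the data, and let $W=V$ be a basis of $\operatorname{span}[\widehat V,\widehat W]$. Let $\mathcal E(s)$ be the supremum of $\|e(s)\|$ over all $n$, all $A$ with $\mathscr W(A)\subseteq\Sigma$, and all $B,C$ with $\|B\|_F,\|C\|_F\le1$. Then*
$$\omega(s)\eta_b(s)\eta_c(s)\le\mathcal E(s)\le4\,\omega(s)\eta_b(s)\eta_c(s).\tag{4.4}$$

*(iii) The constant 4 is best possible. It is attained for $\Sigma=[-1,1]$, $m=p=1$, every real $s>1$, and any number $l_b=l_c\geq 1$ of infinite shifts.*

Some stability factor is unavoidable in (4.3), by comment 3 after Theorem 2.1. With empty data, $\mathcal E(s)=1/\operatorname{dist}(s,\Sigma)$, so (4.4) also shows that $1/4\le\omega(s)\operatorname{dist}(s,\Sigma)\le1$.

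### 4.1. Step 1: A positive measure

The positivity in the next lemma is the known basis of the Faber transform estimates in [5].

**Lemma 4.2.** *The function $M(\zeta)=\rho(\zeta)(\chi(\zeta)I-A)^{-1}$ is holomorphic in $\mathbb D$, with $M(0)=I$ and $\operatorname{Re}M(\zeta)^{-1}$ positive definite. There is a positive semidefinite matrix measure $\mu$ on $\mathbb T$ with $\mu(\mathbb T)=I$ and*
$$M(\zeta)=\int_{\mathbb T}\frac{1+\zeta\tau}{1-\zeta\tau}\,d\mu(\tau).$$
*For a $\mathbb C^m$-valued function $t$ holomorphic on $\overline{\mathbb D}$, put*
$$\langle t\rangle=\int_{\mathbb T}d\mu(\tau)\,B\,\big(2t(\tau)-t(0)\big).$$
*Then $\langle u/(1-a\tau)\rangle=J^{-1}Bu$ for $u\in\mathbb C^m$, and $\langle t\rangle\in\operatorname{span}\widehat V$ for $t\in\mathcal K_b$.*

*Proof.* Put $q=\rho f=\zeta f'/f$, so that $q(0)=1$. Then
$$M-f\,(A-\lambda_0I)M=qI.\tag{4.5}$$
Hence $M$ is holomorphic at $0$, with $M(0)=I$.

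Let $\lambda\in\Sigma$. By convexity, the univalent function $h=1/(\chi-\lambda)$ maps $\mathbb D$ onto a domain that is starlike about $0$. The classical criterion for starlike maps [8, Chapter 2] gives $\operatorname{Re}(\zeta h'/h)>0$, that is, $\operatorname{Re}\big(\rho/(\chi-\lambda)\big)>0$.

Taking $\lambda=x^HAx$ for a unit vector $x$ shows that $\operatorname{Re}M^{-1}$ is positive definite. Hence so is $\operatorname{Re}M$, and the Herglotz theorem for matrix functions provides $\mu$.

The Taylor coefficients of $M$ are $M_0=I$ and $M_j=2\int\tau^jd\mu$ for $j\ge1$. So $\langle t\rangle=\sum_jM_jBt_j$, where $t_j$ are the Taylor coefficients of $t$. For $t=u/(1-a\tau)$, this equals $M(a)Bu=J^{-1}Bu$.

For $t=R(I-\tau Z)^{-1}x$, it equals $Ux$, where $U=\sum_jM_jBRZ^j$. Multiply the $j$th Taylor coefficient of (4.5) by $BRZ^j$ and sum over $j$. This gives
$$U-(A-\lambda_0I)Uf(Z)=BR\,q(Z).$$
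By (4.1) and uniqueness, $U=\widehat Vq(Z)$. ∎

### 4.2. Step 2: A factor without Ritz values

**Lemma 4.3.** *For each $u\in\mathbb C^m$ there is $v\in\operatorname{span}\widehat V$ with*
$$\|Q^{-1/2}(Bu-Jv)\|\le\frac{2\,\|\Theta_b(\bar a)^Hu\|}{\sqrt{1-|a|^2}}\,\|B\|_F.$$

*Proof.* Write $\Theta=\Theta_b$, $\Theta_0=\Theta(0)$ and $k(\tau)=1/(1-a\tau)$. Put
$$y=\Theta(\bar a)^Hu,\qquad P=\Theta_0^H\Theta_0,\qquad w=\Theta_0(I+P)^{-1}y.$$
By (4.2) with $\tau'=\bar a$ and $\tau'=0$, the function
$$t=k\,(u-\Theta y)-(I-\Theta\Theta_0^H)w$$
belongs to $\mathcal K_b$. Set $v=\langle t\rangle\in\operatorname{span}\widehat V$.

Then $J^{-1}Bu-v=\langle t^*\rangle$, where $t^*=ku-t=k\Theta y+w-\Theta\Theta_0^Hw$. Since $\Theta_0y=w+\Theta_0\Theta_0^Hw$, we have $t^*(0)=2w$. Also $\Theta_0^Hw=P(I+P)^{-1}y$. Therefore
$$2t^*-t^*(0)=2\Theta\big(ky-P(I+P)^{-1}y\big)=k\,\xi,\qquad \xi(\tau):=2\,\Theta(\tau)(I+a\tau P)(I+P)^{-1}y.$$
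The matrix $P$ is positive semidefinite, so $\|(I+a\tau P)(I+P)^{-1}\|\le1$ on $\mathbb T$. Hence $\|\xi(\tau)\|\le2\|y\|$ there.

Write $d\mu=\Pi\,d\nu$, where $\nu=\operatorname{tr}\mu$ and $\Pi(\tau)$ is positive semidefinite. For $z\in\mathbb C^n$, the Cauchy–Schwarz inequality gives
$$|z^H(J^{-1}Bu-v)|^2=\Big|\int k\,z^H\Pi B\xi\,d\nu\Big|^2\le\int|k|^2z^H\Pi z\,d\nu\cdot\int\|\Pi^{1/2}B\xi\|^2d\nu.$$
The second integral is at most $4\|y\|^2\int\|\Pi^{1/2}B\|_F^2\,d\nu=4\|y\|^2\|B\|_F^2$. The first equals $z^H\operatorname{Re}(J^{-1})z/(1-|a|^2)$, because
$$\operatorname{Re}\frac{1+a\tau}{1-a\tau}=(1-|a|^2)|k(\tau)|^2\quad\text{on }\mathbb T.$$

Now take $z=J^HQ^{-1/2}z'$. Since $J\operatorname{Re}(J^{-1})J^H=Q$, we obtain
$$|z'^HQ^{-1/2}(Bu-Jv)|^2\le\frac{4\|y\|^2\|B\|_F^2}{1-|a|^2}\,\|z'\|^2$$
for every $z'$. This is the claim. ∎

When $s$ is not a shift, this construction amounts to choosing in (2.4) a factor with $G_b(s)=I$ that depends only on $\Sigma$, $s$ and the data.

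*Proof of Theorem 4.1(i).* Let $u\in\mathbb C^m$ and $u_c\in\mathbb C^p$ be unit vectors, and take $v$ from Lemma 4.3. The same lemma for $(A^T,C^T)$ gives $v_c\in\operatorname{span}\widehat W$ with
$$\|(u_c^TC-v_c^HJ)Q^{-1/2}\|\le\frac{2\,\eta_c(s)}{\sqrt{1-|a|^2}}\,\|C\|_F.$$
By (2.8) and $K(s)=\rho(a)J$,
$$\rho(a)\,u_c^Te(s)u=(u_c^TC-v_c^HJ)\big[J^{-1}-V(W^HJV)^{-1}W^H\big](Bu-Jv).$$
Inserting $Q^{-1/2}Q^{1/2}$ on the left of the bracket and $Q^{1/2}Q^{-1/2}$ on its right yields (4.3). ∎

Together with Lemma 3.1, this also proves the upper bound in (4.4).

### 4.3. Step 3: Extremal systems

*Proof of the lower bound in (4.4).* We construct a system whose reduced model vanishes. Since $\partial\Sigma$ is locally connected, $\chi$ extends continuously to $\mathbb T$, where it takes values in $\Sigma$.

Choose a unit vector $x$ with $\|\Theta_b(\bar a)x\|=\eta_b(s)$, and define the holomorphic row function
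$$\beta(\zeta)=\frac{\sqrt{1-|a|^2}}{1-\bar a\zeta}\;x^H\Theta_b(\bar\zeta)^H.$$
The mean of $\|\beta\|^2$ over $\mathbb T$ is $1$, and $\|\beta(a)\|=\eta_b(s)/\sqrt{1-|a|^2}$.

We claim that $\hat v(\zeta)=\beta(\zeta)F_b(\chi(\zeta))$ is holomorphic in $\mathbb D$ and vanishes at $0$. For $\zeta\in\mathbb T$ and $\tau=\bar\zeta$,
$$\Theta_b(\bar\zeta)^HR(\zeta I-Z)^{-1}=\tau\,\Theta_b(\tau)^HR(I-\tau Z)^{-1}.$$
Since $\mathcal K_b\perp\Theta_bH^2$, the right side has no positive powers of $\tau$ in its Fourier series. So the rational function on the left has no pole in $\mathbb D$.

Because $f$ is univalent, $h(\zeta,z)=(\zeta-z)/(f(\zeta)-f(z))$ is holomorphic on $\mathbb D^2$. By (4.1),
$$F_b(\chi(\zeta))=f(\zeta)\,R(\zeta I-Z)^{-1}h(\zeta,Z).$$
As $f(0)=0$, the claim follows. The function $\hat v$ is continuous up to $\mathbb T$, because $F_b$ has no pole on $\Sigma$.

The transposed construction gives a column function $\gamma$ with mean square norm $1$ and $\|\gamma(a)\|=\eta_c(s)/\sqrt{1-|a|^2}$. The function $\hat w=F_c(\chi)\gamma$ is likewise holomorphic and vanishes at $0$.

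The pole of $\chi$ at $0$ is simple. So the four functions
$$\hat w\hat v,\qquad \chi\hat w\hat v,\qquad \gamma\hat v,\qquad \hat w\beta$$
are holomorphic and vanish at $0$, and their means over $\mathbb T$ are zero. The residue theorem shows that the mean of $\gamma\beta/(s-\chi)$ is $\gamma(a)\beta(a)/\rho(a)$.

The mean of a continuous vector-valued function on $\mathbb T$ lies in the convex hull of its range. Hence there are finitely many nodes $\zeta_i\in\mathbb T$ and weights $\pi_i>0$ that reproduce these five means and those of $\|\beta\|^2$ and $\|\gamma\|^2$.

Let $A=\operatorname{diag}(\chi(\zeta_i))$. Let $B$ have the rows $\sqrt{\pi_i}\,\beta(\zeta_i)$, and let $C$ have the columns $\sqrt{\pi_i}\,\gamma(\zeta_i)$. Then $\mathscr W(A)\subseteq\Sigma$ and $\|B\|_F=\|C\|_F=1$. By (2.1), $\widehat V$ has the rows $\sqrt{\pi_i}\,\hat v(\zeta_i)$, and $\widehat W^H$ has the columns $\sqrt{\pi_i}\,\hat w(\zeta_i)$. Consequently,
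$$\widehat W^H\widehat V=0,\quad\widehat W^HA\widehat V=0,\quad C\widehat V=0,\quad\widehat W^HB=0,\qquad\|H(s)\|=\omega(s)\eta_b(s)\eta_c(s).\tag{4.6}$$

Consider the Galerkin solution of $(sI-A)z=Bu$ in $\operatorname{span}\widehat V$. By (4.6), its residual is also orthogonal to $\widehat W$. So it is the Galerkin solution in $\operatorname{span}[\widehat V,\widehat W]$, and $C$ annihilates it. Thus $\tilde H(s)=0$ and $e(s)=H(s)$. ∎

*Proof of Theorem 4.1(iii).* Write $l=l_b=l_c$. Here $\chi(\zeta)=(\zeta+\zeta^{-1})/2$ and
$$a=s-\sqrt{s^2-1},\qquad \omega=\frac{2a}{(1-a^2)^2},\qquad \eta_b=\eta_c=a^l.$$
By Chebyshev's formula [1], the best uniform approximation of $1/(s-\lambda)$ on $[-1,1]$ from $\mathbb P_{2l-1}$ has error
$$\epsilon=\frac{a^{2l-1}}{s^2-1}=2\omega a^{2l}.$$
The error takes the values $\pm\epsilon$ alternately at points $x_0<\dots<x_{2l}$.

The divided difference on these points annihilates $\mathbb P_{2l-1}$, and its weights alternate in sign. After scaling, it is $\mu_+-\mu_-$, where $\mu_+$ and $\mu_-$ are probability measures on the points of even and odd index. Hence
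$$\Big|\int\frac{d(\mu_+-\mu_-)}{s-\lambda}\Big|=2\epsilon.$$
The measure $\mu_-$ has $l$ nodes and agrees with $\mu_+$ on $\mathbb P_{2l-1}$, so it is the Gauss rule of $\mu_+$.

Take $A=\operatorname{diag}(x_{2i})$ and $B=C^H=\big(\sqrt{\mu_+(\{x_{2i}\})}\big)_i$. Both subspaces equal $\operatorname{span}\{B,\dots,A^{l-1}B\}$, and the projection onto this space produces the Gauss rule. Therefore $|e(s)|=2\epsilon=4\omega\eta_b\eta_c$. ∎

**Remark 4.4.** Replacing $C$ by $-C$ leaves the four zero matrices in (4.6) unchanged and reverses the sign of $H$. So the lower bound in (4.4) holds for every rule that assigns an approximation of $H(s)$ to those four matrices.

**Corollary 4.5.** *Let $\Sigma$ lie in the open left half-plane. The Galerkin model of Theorem 4.1(ii) is stable. Its worst-case $H_\infty$ error over the class in that theorem lies between $\mathcal M$ and $4\mathcal M$, where*
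$$\mathcal M=\sup_{s\in \mathrm i\mathbb R}\omega(s)\eta_b(s)\eta_c(s).$$

*Proof.* For orthonormal $V$, we have $\mathscr W(V^HAV)\subseteq\Sigma$, which gives stability. Now take the supremum of (4.4) over $\mathrm i\mathbb R$ and interchange the two suprema. ∎

Thus, for this class and up to a factor of 4, choosing optimal shifts and directions amounts to minimizing $\mathcal M$. This quantity is computed from $\Sigma$ and two Pick matrices, without solving any large linear system.

## 5. Conclusion

The results are as follows.

1. The remainder formula (1.1) extends to MIMO descriptor systems with different left and right tangential directions, provided the shifts avoid the spectrum and the reduced pencil is regular. Without deflation, the determinants of the Ritz factors are $\Lambda/\varphi$ and $\Lambda/\psi$.
2. The Ritz factors belong to a family of admissible factors, each of which gives an exact formula. For finite shifts, corresponding formulas hold for Loewner interpolants and holomorphic structured models.
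3. For $E=I$ and a compact convex enclosure of $\mathscr W(A)$ that contains no shift, a factor free of Ritz values gives the bound (4.3), with the best constant. For the Galerkin projection onto the sum of the two subspaces, the bound is within a factor of 4 of the worst case, for all shifts and directions.

Two limitations remain. For an oblique projection, $\kappa(s)$ must be estimated after the bases are known, for instance by Lemma 3.1. For structured models, Theorem 2.5 keeps the projection term, and we have not obtained a counterpart of (2.5) with fixed factors.

## References

[1] N. I. Achieser, *Theory of Approximation*, Ungar, 1956.

[2] J. A. Ball, I. Gohberg and L. Rodman, *Interpolation of Rational Matrix Functions*, Birkhäuser, 1990.

[3] H. Bart, I. Gohberg and M. A. Kaashoek, *Minimal Factorization of Matrix and Operator Functions*, Birkhäuser, 1979.

[4] C. Beattie and S. Gugercin, Interpolatory projection methods for structure-preserving model reduction, *Systems Control Lett.* 58 (2009), 225–232.

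[5] B. Beckermann and L. Reichel, Error estimates and evaluation of matrix functions via the Faber transform, *SIAM J. Numer. Anal.* 47 (2009), 3849–3883.

[6] K.-w. E. Chu, The solution of the matrix equations $AXB-CXD=E$ and $(YA-DZ,YC-BZ)=(E,F)$, *Linear Algebra Appl.* 93 (1987), 93–105.

[7] V. Druskin, V. Simoncini and M. Zaslavsky, Adaptive tangential interpolation in rational Krylov subspaces for MIMO dynamical systems, *SIAM J. Matrix Anal. Appl.* 35 (2014), 476–498.

[8] P. L. Duren, *Univalent Functions*, Springer, 1983.

[9] M. Frangos and I. M. Jaimoukha, Adaptive rational interpolation: Arnoldi and Lanczos-like equations, *Eur. J. Control* 14 (2008), 342–354.

[10] K. Gallivan, A. Vandendorpe and P. Van Dooren, Model reduction of MIMO systems via tangential interpolation, *SIAM J. Matrix Anal. Appl.* 26 (2004), 328–349.

[11] E. J. Grimme, *Krylov Projection Methods for Model Reduction*, PhD thesis, University of Illinois at Urbana-Champaign, 1997.

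[12] Y. Lin, Transfer function interpolation remainder formula of rational Krylov subspace methods, arXiv:2102.11915, version of December 2024.

[13] S. Massei and L. Robol, Error formulas for block rational Krylov approximations of matrix functions, arXiv:2504.05151.

[14] A. J. Mayo and A. C. Antoulas, A framework for the solution of the generalized realization problem, *Linear Algebra Appl.* 425 (2007), 634–662.

[15] H. K. F. Panzer, *Model Order Reduction by Krylov Subspace Methods with Global Error Bounds and Automatic Choice of Parameters*, PhD thesis, TU München, 2014.

[16] V. V. Peller, *Hankel Operators and Their Applications*, Springer, 2003.

[17] T. Wolf, *$H_2$ Pseudo-Optimal Model Order Reduction*, PhD thesis, TU München, 2014.

[18] T. Wolf, H. K. F. Panzer and B. Lohmann, Sylvester equations and a factorization of the error system in Krylov-based model reduction, *Proc. MATHMOD*, Vienna, 2012.

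[19] F. Xue and T. Zhang, Sketched tangential rational Krylov methods for large Sylvester and Riccati equations, arXiv:2612.00955.
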